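\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}

\title{Certifying Individual Spillover Effects from a Single Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned models of network interference return a spillover effect for every unit
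and every edge. We determine which of these outputs can be verified on one
network without trusting the model. Suppose that the $n$ units have degrees of
order $d$, treatments are independent, and potential outcomes involve
interactions among at most $q$ neighbors. No neighbor dominates, and
heterogeneity is otherwise arbitrary. We construct finite-sample intervals for
individual spillover effects that are valid for any fitted model. When the model
is correct and the noise is independent, their length is of order
$\min\{1,\,d^{-1/(2q)}+d^{1/2}n^{-1/(4q)}\}$, which is optimal on every such
network. Honest intervals can therefore shrink exactly when
$1\ll d\ll n^{1/(2q)}$. We also find the optimal length for groups of neighbors,
and show that single edges and the influence of single senders cannot be
certified. Under additive interference, the error of a learned model against the
true individual effects is estimable, and so is the distribution of those
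effects. The minimax Wasserstein risk is of order $d^{-1/2}+\log d/\log n$, and
we obtain its exact constant for $\log^2n\le d=n^{o(1)}$.
\end{abstract}

\section{Introduction}

On a network, the outcome of a unit responds to the treatments of its neighbors,
and different units respond differently. Wu and Yuan \citep{wu} estimate this
heterogeneity with an orthogonal loss and an attention model. They report
spillover effects and bootstrap intervals at the node and edge levels. Their
error bound concerns the best fit within the attention class, and the coverage of
their intervals is assessed by simulation. On real data, the true effects are not
available for comparison. We ask whether the data can show that such a model is
right about individuals.

There are two obstacles. \textit{First}, each unit reveals one potential outcome.
For a binary treatment without interference, the distribution of individual
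effects is only partially identified \citep{heckman,fanpark}. Distribution-free
intervals for them \citep{leicandes} stay wide even when the fitted model is
perfect. Interference seems to make matters worse, since a unit with $d$
neighbors has $2^{d+1}$ potential outcomes. \textit{Second}, there is only one
network. Units share treatments, and their unexplained outcomes may be dependent
in unknown ways.

\paragraph{Running example: backfire in a turnout campaign.}
Consider the campaign discussed in \citep{wu}, in which a message shown to some
voters changes the political engagement of their friends \citep{bond,bail}. An
analyst may ask how strongly each voter responds to her friends, what share of
voters move in the wrong direction, and which friends are responsible. The first
two questions concern \emph{susceptibility} and the third concerns
\emph{influence} \citep{aral}. A fitted model answers all three. We show that
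only the first two answers can be certified.

Existing work falls into two groups. Design-based methods allow arbitrary
heterogeneity and target average effects \citep{aronow,yu,cortez,hu}, for which a
minimax theory is emerging \citep{kandiros,karwa}. Methods for heterogeneous
effects target conditional averages \citep{wu,sasaki} or compare outcome
quantiles across exposure levels \citep{jin,wang}. To our knowledge, neither
group provides shrinking intervals for individual effects that remain valid when
the effect model is wrong.

Our starting point is that an error in a unit's spillover effect changes how its
squared residual varies with its exposure. This idea is familiar from random
coefficient regression \citep{hildreth,beran}, and Harshaw et al.\
\citep{harshaw} use it for variance estimation with a known linear exposure. Here
the exposure weights are unknown and the response can be nonlinear. We make three
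contributions.

\textit{First}, our main result, Theorem~\ref{thm:ci}, determines the optimal
length of honest intervals for the effect of $k$ neighbors on an individual. It
covers every group size, every interaction order $q$, and every network with
comparable degrees. A group can be resolved exactly when
\[
k\gg\max\{1,\ d^2n^{-1/(2q)}\}.
\]
\textit{Second}, under additivity, Theorem~\ref{thm:pehe} estimates the precision
in estimating heterogeneous effects (PEHE) of a learned model from observed data.
It allows arbitrary networks, estimated propensities, and a model trained on the
same data. \textit{Third}, Theorem~\ref{thm:law} gives the minimax risk for the
distribution of individual spillover effects. This task needs additivity, whereas
interval construction does not.

\section{Problem setup}

We observe one undirected network on $\{1,\dots,n\}$ with adjacency matrix
$\bm A$, covariates $\bm X$, binary treatments $\bm T$, and outcomes
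$Y_i=Y_i(\bm T)$. All probabilities are conditional on $(\bm X,\bm A)$.

\paragraph{Neighborhood notation.}
Unit $i$ has neighbors $\N(i)\not\ni i$ and degree $d_i\ge1$. Let $\lambda$ be
the spectral radius of $\bm A$. The network is \emph{$d$-balanced} if
$d\le d_i\le\Lambda d$ for all $i$, where $\Lambda$ is a fixed constant. This
places no restriction on clustering, communities, or expansion. For a vector $x$
and sets $J,S$, write
\[
x_J=\prod_{j\in J}x_j,\qquad
\Pi_r(x;S)=\sum_{J\subseteq S,\ |J|=r}x_J .
\]

\paragraph{Target estimands.}
The individual spillover effect is
\[
\ISE_i=Y_i(t_i=0,\bm t_{-i}=\bm1)-Y_i(t_i=0,\bm t_{-i}=\bm0).
\]
More generally, fix a group $S_i\subseteq\N(i)$ for each unit, such as the
neighbors predicted to be most influential. Let $\theta_i$ be the change in
$Y_i$, at $t_i=0$, when all of $S_i$ is switched from control to treatment,
averaged over the assignment of the other neighbors. Then $\theta_i=\ISE_i$ for
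$S_i=\N(i)$, and $\theta_i$ is an edge-level effect for $|S_i|=1$. These effects
include any heterogeneity that covariates fail to explain.

\section{Identification under local interference}

\noindent\textbf{Assumption 1 (Unconfoundedness and overlap).}
The treatments are independent, $T_j\sim\mathrm{Bernoulli}(e_j)$ with
$e_j\in[\eta,1-\eta]$, and $\bm T$ is independent of the collection of potential
outcomes. The propensities may depend on $(\bm X,\bm A)$ in any way.

\medskip\noindent\textbf{Assumption 2 (Local interference of order $q$).}
For every $i$ and every $\bm t$ with $t_i=0$,
\[
Y_i(\bm t)=\sum_{J\subseteq\N(i),\ |J|\le q}\tau_{iJ}\,t_J,
\qquad (\E\,\tau_{iJ}^4)^{1/4}\le d_i^{-|J|}.
\]

Let $\cP_q$ be the class of laws satisfying Assumptions 1 and 2. The coefficients
may be fixed or random, with any dependence across units and edges. The intercept
$\tau_{i\emptyset}$ contains the baseline and the noise. This is the low-order
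interaction model of \citep{cortez}, together with the requirement that no
neighbor dominates. The constant in the moment bound is taken as known and is set
to one by rescaling outcomes. Section~\ref{sec:est} uses the following bounded,
additive version.

\medskip\noindent\textbf{Assumption 3 (Additive local interference).}
For a constant $M\ge2$,
\[
Y_i(\bm t)=\mu_i+\tau_it_i+\sum_{j\in\N(i)}\tau_{ij}t_j,
\qquad |\mu_i|,|\tau_i|\le M,\qquad |\tau_{ij}|\le 1/d_i .
\]

Under Assumption 3 we condition on the coefficients and treat them as arbitrary
fixed numbers. After rescaling, it contains the attention model of \citep{wu}
with bounded baselines, scores and temperature, and bounded noise that does not
depend on treatment. Both assumptions restrict the potential outcomes themselves,
and not only their means. Appendix~\ref{app:discussion} shows why this is needed.

Define the treatment score $\psi_j=(T_j-e_j)/\{e_j(1-e_j)\}$.

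\begin{theorem}\label{thm:id}
\textup{(a)} Under Assumptions 1 and 3, for every unit $i$ and every $r\ge1$,
\[
\E\big[Y_i^r\,\Pi_r(\psi;\N(i))\big]=r!\,\Pi_r(\tau_{i\cdot};\N(i)),
\qquad
\big|r!\,\Pi_r(\tau_{i\cdot};\N(i))-\ISE_i^r\big|\le\binom r2\frac1{d_i}.
\]
\textup{(b)} There is a universal $c>0$ such that, on every network, two laws in
$\cP_2$ give the same distribution of $(\bm T,\bm Y)$, although every $\ISE_i$ is
zero under the first and the $\ISE_i$ are i.i.d.\ $N(0,c^2)$ under the second.
\end{theorem}

Thus, under additivity, each moment of the individual effects is identified up to
an error that vanishes as degrees grow. Pairwise interactions destroy this
property at every degree.

\section{Estimation of spillover heterogeneity}\label{sec:est}

This section works under Assumptions 1 and 3, with $S_i=\N(i)$. Throughout the
paper, $C$ and $c$ denote positive constants that depend only on
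$(q,\eta,M,\Lambda)$ unless stated otherwise.

\subsection{An orthogonal moment for PEHE}

For predictions $f\in[-1,1]^n$, the squared PEHE is
$\cE(f)=n^{-1}\sum_i(f_i-\ISE_i)^2$. Let $\hat e_j$, $\hat m_i$, and $\hat v_i$
estimate the propensity, the outcome mean, and the residual second moment. Let
$\hat\psi$ be the score computed from $\hat e$, and put $R_i=Y_i-\hat m_i$ and
$w_i=R_i^2-\hat v_i$. Define
\begin{equation}\label{eq:pehe}
\hat\cE(f)=\frac1n\sum_{i=1}^n\Big\{w_i\,\Pi_2(\hat\psi;\N(i))
-2f_iR_i\,\Pi_1(\hat\psi;\N(i))+f_i^2\Big\}.
\end{equation}
Dependence among the residuals enters our bounds through the observable quantities
\begin{equation}\label{eq:omega}
\Omega_r=\Big\{\sum_{|J|=r}\Big(\sum_{i:\,J\subseteq S_i}w_i\Big)^2\Big\}^{1/2}.
\end{equation}

\subsection{An estimator of the effect distribution}

Let $F(x)=n^{-1}\sum_i\bm1\{\ISE_i\le x\}$. Motivated by Theorem~\ref{thm:id},
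define a linear functional on polynomials by
$\cL(x^r)=n^{-1}\sum_iY_i^r\,\Pi_r(\psi;\N(i))$ for $r\ge0$. Let $\mathsf T_r$ be
the Chebyshev polynomials. For $K\ge1$ and $a\in(1,2]$, set
\begin{equation}\label{eq:Fhat}
\hat F(x)=\frac1\pi\int_{\arccos(x/a)}^{\pi}
\Big\{1+2\sum_{r=1}^K\phi_r\,\cL\big(\mathsf T_r(\cdot/a)\big)\cos r\omega\Big\}\,d\omega,
\qquad \phi_r=\frac{\pi r}{2K+2}\cot\frac{\pi r}{2K+2}.
\end{equation}

\subsection{Theoretical analysis}

\noindent\textbf{Assumption 4 (Nuisance estimates).}
The estimates $\hat e,\hat m,\hat v$ are obtained independently of $\bm T$ and
are treated as fixed. They satisfy $\hat e_j\in[\eta,1-\eta]$,
$|\hat m_i|,|\hat v_i|\le M$, and $n^{-1}\sum_j(\hat e_j-e_j)^2\le r_e^2$.

\medskip
No accuracy is required of $\hat m$ or $\hat v$. In an experiment one may take
$\hat e=e$ and $\hat m=\hat v=0$.

\begin{theorem}\label{thm:pehe}
Suppose that Assumptions 1, 3, and 4 hold on an arbitrary network. Let
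$\cF\subset[-1,1]^n$ be a fixed finite class, and define
\[
\Xi=\frac1n\sum_i\frac1{d_i}+\frac{\lambda}{\sqrt n}+\frac{\Omega_2}{n}
+\lambda^2\Big(r_e^2+\frac{\log(2|\cF|)}{n}\Big).
\]
With probability at least $1-\delta$, simultaneously for all $f\in\cF$,
\[
|\hat\cE(f)-\cE(f)|\le\frac C\delta\Big\{\sqrt{\cE(f)\,\Xi}+\Xi\Big\},
\]
where $C$ depends only on $(\eta,M)$. Moreover,
$\Omega_2^2\le C\operatorname{tr}(\bm A^4)$.
\end{theorem}

The class need not contain the truth, and $f$ may be selected from it using all of
the data. For a neural network with $V$ parameters of fixed precision,
$\log|\cF|=\mathcal O(V)$. Given $r_e$, the theorem yields the observable bound
$\cE(f)\le2\hat\cE(f)+C\Xi/\delta^2$. On a $d$-balanced network with
$\mathcal O(nd^2)$ four-cycles, the first three terms of $\Xi$ are of order
$1/d+d/\sqrt n$.

Next, let $\cR=\inf_{\hat F}\sup\E\int_{-1}^1|\hat F-F|\,dx$ be the minimax
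Wasserstein risk on the given network with known propensities. The supremum is
over all coefficients allowed by Assumption 3.

\begin{theorem}\label{thm:law}
On every $d$-balanced network with $d\ge2$,
\begin{equation}\label{eq:lawrate}
\cR\asymp\frac1{\sqrt d}+\frac{\log d}{\log n}.
\end{equation}
Along every sequence of such networks with $\log^2n\le d=n^{o(1)}$,
\begin{equation}\label{eq:lawconst}
\cR=\Big(\frac\pi2+o(1)\Big)\frac{\log(d/\log n)}{\log n}.
\end{equation}
The estimator \eqref{eq:Fhat} attains both bounds. It still attains the rate
\eqref{eq:lawrate}, with a constant depending on $b$, if $e$ is replaced by any
data-dependent $\hat e\in[\eta,1-\eta]^n$ such that
$n^{-1}\sum_j\E|\hat e_j-e_j|\le n^{-b}$ for some $b>0$.
\end{theorem}

The distribution of individual spillover effects is therefore uniformly
consistently estimable if and only if $d\to\infty$ and $d=n^{o(1)}$. In the
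running example, if $\int_{-1}^1|\hat F-F|\le\epsilon$ and $0<s\le1$, the share of
voters with a negative effect lies between $s^{-1}(\int_{-s}^0\hat F-\epsilon)$
and $s^{-1}(\int_0^s\hat F+\epsilon)$.

\section{Uncertainty quantification}\label{sec:uq}

We now drop additivity and work in $\cP_q$. The network is $d$-balanced, the
propensities are known, and $k\le|S_i|\le\Lambda k$ for some $1\le k\le d$.
Intervals $I_1,\dots,I_n$ are \emph{honest} at level $1-\alpha\in(0,1)$ if
\[
\frac1n\sum_{i=1}^n\PP(\theta_i\in I_i)\ge1-\alpha
\qquad\text{for every }\PP\in\cP_q .
\]

Let $\hat Y_i(\bm t)=\sum_{J\subseteq\N(i),|J|\le q}\hat\tau_{iJ}t_J$, with
$|\hat\tau_{iJ}|\le d_i^{-|J|}$, be a fitted model for the outcome at $t_i=0$.
Let $f_i$ be its prediction of $\theta_i$, and let $\hat v_i\in[0,M]$ be a fitted
residual variance. These are treated as fixed, as when they are trained on another
network. The residual function $g_i=Y_i|_{t_i=0}-\hat Y_i$ has coefficients
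$g_{iJ}=\tau_{iJ}-\hat\tau_{iJ}$.

\paragraph{Extrapolating the squared residual.}
For $q\ge2$, Theorem~\ref{thm:id}(b) shows that the error of $f$ cannot be
estimated. It can still be bounded. The mean squared residual is a polynomial in
the propensities, and we can estimate this polynomial at values far outside
$[0,1]$. If it stays bounded there, most residual functions are bounded over a
long range. They are polynomials of degree at most $q$, so they must be nearly
flat on $[0,1]$.

Formally, put $w_i=(1-T_i)\{(Y_i-\hat Y_i(\bm T))^2-\hat v_i\}$ and define
$\Omega_r$ by \eqref{eq:omega}. With $h_j^+=1-e_j$ and $h_j^-=-e_j$, let
\[
\hat c_r^{\pm}=\frac1n\sum_{i}w_i\,\Pi_r\big((h^\pm_j\psi_j)_j;S_i\big),
\qquad
\hat b_r=|\hat c_r^+|+|\hat c_r^-|+\frac{\Omega_r}{n}+\frac{k^{r/2}}{\sqrt n}.
\]
The \emph{certified radius} $\hat\rho$ is given by
\begin{equation}\label{eq:rho}
\hat\rho^2=\min\bigg\{\frac{k^2}{d^2},\ \inf_{U\ge d/k}\frac1{U^2}
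\Big(1+\frac{(Uk/d)^{2q}}{k}+\sum_{r=1}^{2q}\hat b_rU^r\Big)\bigg\}.
\end{equation}
Say that the fitted model has \emph{error at most $\Delta$} if
$(\E g_{iJ}^4)^{1/4}\le\Delta d_i^{-|J|}$ for all $i$ and all nonempty $J$. This
always holds with $\Delta=2$. Define
\[
\ell(\Delta,n)=\min\Big\{\frac kd,\ \
\frac kd\big(\Delta^{1/q}+k^{-1/(2q)}\big)+\sqrt k\,n^{-1/(4q)}\Big\}.
\]

\begin{theorem}\label{thm:ci}
The following hold on every $d$-balanced network and for every $q\ge1$.
\begin{enumerate}
\item[\textup{(a)}] \textup{(Validity.)} There is a constant $C_0$ such that, for
every fitted model and every $\PP\in\cP_q$, with probability at least $1-\delta$,
\[
\frac1n\sum_i(f_i-\theta_i)^2\le C_0^2\hat\rho^2/\delta .
\]
Hence the intervals $f_i\pm2C_0\hat\rho/\alpha$ are honest.

\item[\textup{(b)}] \textup{(Length.)} If the model has error at most
$\Delta\in[0,2]$, then $\E\hat\rho\le C\ell(\Delta,n/d)$. If in addition the
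$g_i$ are independent across units, then
\[
\E\hat\rho\le C\ell\Big(\Delta,\frac{n}{1+dr_v^2}\Big),
\qquad r_v^2=\frac1n\sum_i(\E w_i)^2 .
\]

\item[\textup{(c)}] \textup{(Optimality.)} Suppose that
$|\hat\tau_{iJ}|\le d_i^{-|J|}/2$ and $0<\sigma\le1/4$. Let $\PP_0$ be the law
under which $Y_i(\bm t)=\hat Y_i(\bm t)+\sigma\epsilon_i$, with $\epsilon_i$
i.i.d.\ standard normal. All honest intervals satisfy
\[
\frac1n\sum_i\E_0|I_i|\ge c\,\ell(0,n),
\]
where $c$ also depends on $(\alpha,\sigma)$. For each $\Delta\le1$, there is a law
in $\cP_q$ with error at most $\Delta$ and independent $g_i$ at which the same
bound holds with $\ell(\Delta,n)$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) match as soon as the variance model has error
$r_v=\mathcal O(d^{-1/2})$. Validity requires neither this accuracy nor
independence across units. The three terms in $\ell$ are the cost of model error,
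an identification error that no sample size removes, and sampling error. Taking
$k=d$ and $\Delta=0$, the optimal length for $\ISE_i$ is of order
\[
\min\big\{1,\ d^{-1/(2q)}+d^{1/2}n^{-1/(4q)}\big\}.
\]
For a group of size $k$, a length of order $k/d$ is available without data. The
optimal length is of smaller order exactly when $k\to\infty$ and
$k\gg d^2n^{-1/(2q)}$. In particular, data improve honest intervals for single
edges by at most a constant factor. Edge-level intervals that shrink with $n$ must
therefore rely on a model for the edge effects.

\section{Conclusion}

A unit with many neighbors is exposed to many independent treatments, and this
variation makes claims about its spillover effect verifiable. We have found the
exact order of this gain for every finite interaction order, and shown that
additivity also makes PEHE and the effect distribution estimable. The results
assume conditionally independent treatments and a known bound on the coefficients.
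Coverage is averaged over units, and we have not optimized $C_0$. For $q\ge2$, we
leave open the case of estimated propensities and of models trained on the same
data.

\begin{thebibliography}{99}\small
\bibitem{achieser} N.~I. Achieser. \emph{Theory of Approximation}. Ungar, 1956.
\bibitem{aral} S.~Aral and D.~Walker. Identifying influential and susceptible members of social networks. \emph{Science}, 337, 2012.
\bibitem{aronow} P.~M. Aronow and C.~Samii. Estimating average causal effects under general interference, with application to a social network experiment. \emph{Ann. Appl. Stat.}, 11, 2017.
\bibitem{bail} C.~A. Bail et al. Exposure to opposing views on social media can increase political polarization. \emph{PNAS}, 115, 2018.
\bibitem{baraud} Y.~Baraud. Confidence balls in Gaussian regression. \emph{Ann. Statist.}, 32, 2004.
\bibitem{barber} R.~F. Barber. Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.}, 14, 2020.
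\bibitem{beran} R.~Beran and P.~Hall. Estimating coefficient distributions in random coefficient regressions. \emph{Ann. Statist.}, 20, 1992.
\bibitem{bond} R.~M. Bond et al. A 61-million-person experiment in social influence and political mobilization. \emph{Nature}, 489, 2012.
\bibitem{butterworth} S.~Butterworth. On the theory of filter amplifiers. \emph{Experimental Wireless and the Wireless Engineer}, 7, 1930.
\bibitem{cortez} M.~Cortez-Rodriguez, M.~Eichhorn, and C.~L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{J. Causal Inference}, 11, 2023.
\bibitem{dehghan} F.~Dehghan Tarzjani and B.~Krishnamachari. Spillover effects under network interference when neighbours' treatment effects are heterogeneous. arXiv:2608.29882, 2026.
\bibitem{devore} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
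\bibitem{fanpark} Y.~Fan and S.~S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. \emph{Econometric Theory}, 26, 2010.
\bibitem{gaillac} C.~Gaillac and E.~Gautier. Adaptive estimation in the linear random coefficients model when regressors have limited variation. \emph{Bernoulli}, 28, 2022.
\bibitem{harshaw} C.~Harshaw, F.~S\"avje, D.~Eisenstat, V.~Mirrokni, and J.~Pouget-Abadie. Design and analysis of bipartite experiments under a linear exposure-response model. \emph{Electron. J. Stat.}, 17, 2023.
\bibitem{heckman} J.~J. Heckman, J.~Smith, and N.~Clements. Making the most out of programme evaluations and social experiments. \emph{Rev. Econ. Stud.}, 64, 1997.
\bibitem{hermann} P.~Hermann and H.~Holzmann. Bounded support in linear random coefficient models: Identification and variable selection. arXiv:2107.03245, 2021.
\bibitem{hildreth} C.~Hildreth and J.~P. Houck. Some estimators for a linear model with random coefficients. \emph{J. Amer. Statist. Assoc.}, 63, 1968.
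\bibitem{hu} Y.~Hu, S.~Li, and S.~Wager. Average direct and indirect causal effects under interference. \emph{Biometrika}, 109, 2022.
\bibitem{jin} Z.~Jin, G.~Xu, Z.~Yang, and Z.~Zhang. Uniform inference on quantile effects under network interference. arXiv:2608.22286, 2026.
\bibitem{kandiros} V.~Kandiros, C.~Harshaw, and F.~S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
\bibitem{karwa} V.~Karwa and E.~M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.
\bibitem{kong} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Ann. Statist.}, 45, 2017.
\bibitem{leicandes} L.~Lei and E.~J. Cand\`es. Conformal inference of counterfactuals and individual treatment effects. \emph{J. R. Stat. Soc. B}, 83, 2021.
\bibitem{li} K.-C. Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17, 1989.
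\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{robins} J.~Robins and A.~van der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34, 2006.
\bibitem{rudelson} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem{sasaki} Y.~Sasaki and B.~Zheng. Inference for high-dimensional network data. arXiv:2608.26522, 2026.
\bibitem{tian} K.~Tian, W.~Kong, and G.~Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
\bibitem{wang} H.~Wang, L.~Wang, and X.-H. Zhou. Design-based estimation and inference on quantile exposure effect under general interference. arXiv:2609.15454, 2026.
\bibitem{wuyang} Yihong Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.
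\bibitem{wu} Yuanchen Wu and Y.~Yuan. Estimating heterogeneous causal effect on networks via orthogonal learning. arXiv:2509.18484, 2025.
\bibitem{yu} C.~L. Yu, E.~M. Airoldi, C.~Borgs, and J.~T. Chayes. Estimating the total treatment effect in randomized experiments with unknown network structure. \emph{PNAS}, 119, 2022.
\end{thebibliography}

\appendix

\section{Related Work}

The closest causal work is \citep{harshaw}. There, each outcome is linear in an
exposure with known weights, and reweighted products of outcomes give an unbiased
variance estimator for an average effect. Random coefficient regression
identifies moments and distributions of slopes from independent observations when
the regressor takes enough values \citep{hildreth,beran,gaillac}. With a binary
regressor, even the variance of the slope is only partially identified
\citep{hermann}. In our setting all regressors are binary, their number grows,
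they are shared across units, and they may interact. The recent paper
\citep{dehghan} proves an error floor for predicting spillovers from covariates
when responsiveness is unobserved. We study whether the error of a given predictor
can be measured or bounded from data.

Building confidence sets by estimating the loss of a fit goes back to
\citep{li,baraud,robins}, where the rate $n^{-1/4}$ also appears. In fixed-design
regression this requires information about the noise level \citep{baraud}, and a
related obstruction rules out shrinking distribution-free intervals in binary
regression \citep{barber}. Here, variation in exposure separates noise from model
error. Theorem~\ref{thm:law} follows the moment approach to Wasserstein estimation
in \citep{kong,tian}, and its lower bound uses the comparison of moment-matched
Gaussian mixtures in \citep{wuyang}. The first-order score is that of \citep{hu},
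and higher-order scores are used for average effects in \citep{cortez}. The
polynomial in Appendix~\ref{app:lower} is the Butterworth polynomial from filter
design \citep{butterworth}.

\section{Discussion of the Estimands and Assumptions}\label{app:discussion}

The next result shows that the target and the structural assumption in
Theorem~\ref{thm:ci} both matter. It is proved in Appendix~\ref{app:limits}.

\begin{proposition}\label{prop:limits}
Take any $d$-balanced network and $\PP_0$ as in Theorem~\ref{thm:ci}\textup{(c)},
with an additive fitted model. In each case below, intervals with average coverage
$1-\alpha$ have average expected length at least $c$ under $\PP_0$, where $c>0$
does not depend on $n$ or $d$.
\begin{enumerate}
\item[\textup{(i)}] The targets are the total influences
$\sum_{i\in\N(j)}\tau_{i\{j\}}$ of the senders $j$, and coverage holds over $\cP_1$.
\item[\textup{(ii)}] The targets are the individual direct effects, and coverage
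holds over $\cP_1$.
\item[\textup{(iii)}] The targets are the $\ISE_i$, and coverage holds over
$\bigcup_q\cP_q$.
\item[\textup{(iv)}] The targets are the $\ISE_i$ of a law in $\cP_1$, and coverage
holds when the outcomes also contain conditionally centered noise whose variance,
at most one, may depend on $\bm T$.
\end{enumerate}
\end{proposition}

Part (i) contrasts the columns of the effect matrix with its rows, whose sums can
be certified. Part (iii) shows that some bound on the interaction order is needed.
Part (iv) shows that additivity of conditional means, which suffices for the
identification result in \citep{wu}, does not suffice for certification.

\section{Technical Preliminaries and Notation}

\subsection{Differences on the cube}

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|$
for the Euclidean or operator norm. The symbols $\E_T$ and $\Var_T$ refer to
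$\bm T$, with the potential outcomes held fixed. For a function $H$ on
$\{0,1\}^n$, let $H^{j\to s}$ be $H$ with $t_j$ set to $s$. Let
$\partial_jH=H^{j\to1}-H^{j\to0}$ and $\partial_J=\prod_{j\in J}\partial_j$. We
identify $H$ with its multilinear extension to $\mathbb R^n$, whose coefficient of
$t_J$ is $\partial_JH(\bm0)$. We use the standard facts \citep{odonnell}
\begin{gather}
\E_T[H\psi_J]=\E_T\partial_JH=\partial_JH(e),\qquad
\Var_TH\le\sum_j\E_T(\partial_jH)^2,\label{eq:basic}\\
\partial_j(HG)=H^{j\to1}\partial_jG+G^{j\to0}\partial_jH,\qquad
\E_T(H^{j\to s})^2\le\eta^{-1}\E_TH^2.\label{eq:product}
\end{gather}
The inequality in \eqref{eq:basic} is the Efron--Stein inequality. Iterating the
product rule gives
\begin{equation}\label{eq:leibniz}
\sup|\partial_J(HG)|\le\sum_{I\subseteq J}\sup|\partial_IH|\,\sup|\partial_{J\setminus I}G|,
\end{equation}
where the suprema are over the cube.

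\subsection{A self-normalized deviation bound}

\begin{lemma}\label{lem:dev}
Fix $r\ge1$ and let $z_j=\beta_j(T_j-e_j)$ with $|\beta_j|\le\eta^{-2}$. Let the
$w_i$ be functions on the cube, possibly random but independent of $\bm T$, and
evaluate them at $\bm T$. Put $b_{iJ}=\|\sup|\partial_Jw_i|\|_2$,
\[
Z=\sum_j\Big(\sum_ib_{i\{j\}}|S_i|^{r/2}\Big)^2
+\sum_{1\le|I|<r}\Big(\sum_{i:\,I\subseteq S_i}\
\sum_{J\subseteq S_i\setminus I,\ |J|=r-|I|}b_{iJ}\Big)^2,
\]
and, for $|I|\le r$,
\[
W_I=\sum_{i:\,I\subseteq S_i}w_i\,\Pi_{r-|I|}(z;S_i\setminus I).
\]
Then, with $C$ depending only on $(r,\eta)$,
\begin{gather*}
\PP\big\{|W_\emptyset-\E_TW_\emptyset|>C(\Omega_r+\sqrt Z)/\delta\big\}\le\delta,\\
\E|W_\emptyset-\E_TW_\emptyset|\le C(\E\Omega_r+\sqrt Z),\qquad
\E\sum_{|I|=r}\Var_TW_I\le CZ .
\end{gather*}
\end{lemma}

\begin{proof}
Condition on the functions $w_i$. Define
\[
V_s=\sum_{|I|=s}\Var_TW_I,\qquad m_s=\sum_{|I|=s}(\E_TW_I)^2,\qquad
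L^2=\sum_j\Big(\sum_i\sup|\partial_jw_i|\,|S_i|^{r/2}\Big)^2 .
\]
For $|I|=s$, the product rule gives
\[
\partial_jW_I=\bm1\{j\notin I,\ s<r\}\,\beta_jW_{I\cup\{j\}}^{j\to1}
+\sum_{i:\,I\subseteq S_i}(\partial_jw_i)\,\Pi_{r-s}(z;S_i\setminus I)^{j\to0}.
\]
The products $z_J$ are orthogonal, so
$\sum_{I\subseteq S_i,|I|=s}\E_T\Pi_{r-s}(z;S_i\setminus I)^2\le C|S_i|^r$. For
each fixed $j$, apply Minkowski's inequality to the sum over $i$, in the norm
$(\sum_{|I|=s}\E_T(\cdot)^2)^{1/2}$. Summing over $j$ and using
\eqref{eq:basic}--\eqref{eq:product}, we obtain
\[
V_r\le CL^2,\qquad V_s\le C(V_{s+1}+m_{s+1}+L^2)\quad(s<r).
\]
Hence $V_0\le C(m_r+Z')$, where $Z'=L^2+\sum_{1\le s<r}m_s$. Since
$|\E_T[w_iz_J]|\le C\sup|\partial_Jw_i|$, Minkowski's inequality gives
$\E Z'\le CZ$. This proves the third claim.

The statistic $\Omega_r$ is the Euclidean norm of $(W_I)_{|I|=r}$. Thus
$\sqrt{m_r}\le\E_T\Omega_r$, which gives the second claim. Also,
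$\E(\Omega_r-\sqrt{m_r})^2\le\E V_r\le CZ$. By Markov's inequality, each of
\[
|W_\emptyset-\E_TW_\emptyset|^2\le C(m_r+Z')/\delta,\qquad Z'\le CZ/\delta,\qquad
\sqrt{m_r}\le\Omega_r+C\sqrt{Z/\delta}
\]
fails with probability at most $\delta/3$. Together they give the first claim.
\end{proof}

\section{Proof of the Identification Results (Theorem~\ref{thm:id})}

(a) For $J\subseteq\N(i)$ with $|J|=r$, the quantity $\partial_JY_i^r$ is an $r$th
difference of $y\mapsto y^r$ with steps $\tau_{ij}$. It equals
$r!\prod_{j\in J}\tau_{ij}$, so \eqref{eq:basic} gives the identity. The
difference $\ISE_i^r-r!\,\Pi_r(\tau_{i\cdot};\N(i))$ is the sum of
$\tau_{ij_1}\cdots\tau_{ij_r}$ over tuples with a repeated index. Its absolute
value is at most
$\binom r2(\sum_j\tau_{ij}^2)(\sum_j|\tau_{ij}|)^{r-2}\le\binom r2/d_i$.

(b) Let $u_i=d_i^{-1}\sum_{j\in\N(i)}(2t_j-1)$, and let $\xi_i,\xi_i'$ be i.i.d.\
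standard normal. Compare
\[
Y_i(\bm t)=\tfrac c4\,\xi_i(1+u_i^2)\qquad\text{and}\qquad
Y_i(\bm t)=\tfrac c4\{\xi_i(1-u_i^2)+2\xi_i'u_i\}.
\]
Each $u_i$ has increments $2/d_i$, so both laws are in $\cP_2$ for a small
universal $c$. Given $\bm T$, the outcomes under both laws are independent centered
normals with variances $c^2(1+u_i^2)^2/16$. The effects are $0$ and $c\xi_i'$,
respectively. \qed

\section{Proof of the Orthogonal PEHE Bound (Theorem~\ref{thm:pehe})}

Write $\theta_i=\ISE_i$, $a_i=\E R_i$, and $\hat\psi_j=z_j+\gamma_j$, where
\[
z_j=\frac{T_j-e_j}{\hat e_j(1-\hat e_j)},\qquad
\gamma_j=\frac{e_j-\hat e_j}{\hat e_j(1-\hat e_j)}.
\]
Let $\bar\gamma=\bm A\gamma$ and $\kappa=\bm A|\gamma|$. We have
$\|\kappa\|\le C\lambda r_e\sqrt n$, $\sum_jd_j^2\le n\lambda^2$, and
$\max_jd_j\le\lambda^2$.

\paragraph{Bias.}
Let $\mathsf A_jH=(1-\hat e_j)H^{j\to1}+\hat e_jH^{j\to0}$. Direct calculation
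shows that averaging $\hat\psi_jH$ over $T_j$ gives
$(\partial_j+\gamma_j\mathsf A_j)H$. For distinct $j,l\in\N(i)$,
\[
\partial_j\partial_lw_i=2\tau_{ij}\tau_{il},\qquad
\E\mathsf A_j\partial_lw_i=\tau_{il}\{2a_i+\mathcal O(1/d_i)\},\qquad
\E\mathsf A_jR_i=a_i+\mathcal O(1/d_i).
\]
Since $w_i$ is bounded and $\kappa_i/d_i\le\kappa_i^2+1/d_i$, it follows that
\begin{align*}
\E[w_i\Pi_2(\hat\psi;\N(i))]&=\theta_i^2+2a_i\bar\gamma_i\theta_i+\mathcal O(1/d_i+\kappa_i^2),\\
\E[R_i\Pi_1(\hat\psi;\N(i))]&=\theta_i+a_i\bar\gamma_i+\mathcal O(1/d_i+\kappa_i^2).
\end{align*}
Therefore
\[
\E\hat\cE(f)-\cE(f)=\frac2n\sum_ia_i\bar\gamma_i(\theta_i-f_i)
+\mathcal O\Big(\frac1n\sum_i\frac1{d_i}+\lambda^2r_e^2\Big).
\]
The leading term is a product of the errors of $\hat m$, $\hat e$, and $f$. It is
at most $C\lambda r_e\sqrt{\cE(f)}\le C\sqrt{\cE(f)\Xi}$ in absolute value.

\paragraph{The quadratic term.}
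We have $\Pi_2(\hat\psi;\N(i))=\Pi_2(z;\N(i))+H_i+\Pi_2(\gamma;\N(i))$, where
$H_i=\sum_{j\in\N(i)}(\bar\gamma_i-\gamma_j)z_j$. We bound the deviation of each of
the three resulting sums from its mean.

For the first, apply Lemma~\ref{lem:dev} with $r=2$. Here
$b_{i\{j\}}\le C(\bm1\{i=j\}+A_{ij}/d_i)$, so $Z\le C\sum_jd_j^2\le Cn\lambda^2$.
With probability $1-\delta/4$, the deviation is at most
$C(\Omega_2+\lambda\sqrt n)/\delta$.

For the second, $\|H_i\|_2\le C\sqrt{d_i}\,\kappa_i$, and \eqref{eq:product} gives
\[
\Big\|\partial_j\sum_iw_iH_i\Big\|_2\le C\{(\bm A\kappa)_j+\sqrt{d_j}\,\kappa_j\}.
\]
The variance is thus at most $C\lambda^2\|\kappa\|^2$. With probability
$1-\delta/4$, the deviation is at most
$C\lambda^2r_e\sqrt{n/\delta}\le C\lambda^2(nr_e^2+1)/\delta$.

The third sum is bounded by $C\|\kappa\|^2$. All three bounds are at most
$Cn\Xi/\delta$.

\paragraph{The linear term.}
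For $g\in[-2,2]^n$, let $G(g)=\sum_ig_iR_i\Pi_1(\hat\psi;\N(i))$. Let $\Gamma$ be
the matrix with diagonal entries $\tau_i$ and edge entries $\tau_{ij}$. Its rows
have bounded norm, and $\|\Gamma\|\le C\lambda$. With $\xi=\bm T-e$, we have
$R=a+\Gamma\xi$ and $z=D\xi$ for a bounded diagonal matrix $D$. Up to a constant,
$G(g)=y^\top\xi+\xi^\top Q\xi$, where
\[
y=D\bm A\operatorname{diag}(g)a+\Gamma^\top\operatorname{diag}(g)\bar\gamma,\qquad
Q=\Gamma^\top\operatorname{diag}(g)\bm AD .
\]
Hence $\|y\|\le C\lambda(\|g\|+\|\kappa\|)$, $\|Q\|_F\le C\lambda\|g\|$, and
$\|Q\|\le C\lambda^2$. For independent centered variables bounded by one, the
inequalities of Hoeffding and Hanson--Wright \citep{rudelson} bound the deviation
of such a form by $C\{(\|y\|+\|Q\|_F)\sqrt x+\|Q\|x\}$ with probability
$1-4e^{-x}$. On that event,
\[
|G(g)-\E G(g)|\le C\{\lambda(\|g\|+\|\kappa\|)\sqrt x+\lambda^2x\}.
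\]
Let $f^\star$ minimize $\cE$ over $\cF$. Apply this bound to $g=f^\star$ with
$x=\log(16/\delta)$, and to every $g=f-f^\star$ with $x=\log(16|\cF|/\delta)$. We
have $\|f^\star\|\le\sqrt n$ and $\|f-f^\star\|\le2\sqrt{n\cE(f)}$. By linearity of
$G$, with probability $1-\delta/2$,
\[
n^{-1}|G(f)-\E G(f)|\le C\{\sqrt{\cE(f)\Xi}+\Xi\}/\delta\qquad\text{for all }f\in\cF .
\]
Combining the three steps proves the bound. Finally, since $w_i$ is bounded,
$\Omega_2^2\le C\sum_{j,l}(\bm A^2)_{jl}^2=C\operatorname{tr}(\bm A^4)$. \qed

\section{Proof of the Minimax Risk for the Effect Distribution (Theorem~\ref{thm:law})}

\subsection{Upper bound}

We use three classical results \citep{achieser,devore}.
\begin{itemize}
\item \emph{Favard--Akhiezer--Krein.} Let $g$ be $2\pi$-periodic and
$L$-Lipschitz. Multiply its Fourier coefficients of order $r$ by $\phi_r\in[0,1]$
for $1\le r\le K$, keep the constant term, and drop the rest. The result is within
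$\pi L/(2K+2)$ of $g$ uniformly.
\item \emph{Bernstein.} A trigonometric polynomial $t$ of degree at most $K$
satisfies $\sup|t'|\le K\sup|t|$.
\item \emph{Bernstein--Walsh.} If a polynomial $Q$ of degree at most $K$ is bounded
by one on $[-1,1]$, then $|Q(u)|\le(|u|+\sqrt{1+|u|^2})^K\le e^{K|u|}$ for all
complex $u$.
\end{itemize}

Let $1\le K\le\sqrt d$. Both $d\hat F$ and $dF$ have total mass one on $[-a,a]$.
Integration by parts shows that $\int_{-a}^a|\hat F-F|$ is the supremum of
$|\int h\,d\hat F-\int h\,dF|$ over $1$-Lipschitz $h$ with $h(0)=0$. Let $h_r$ be
the cosine coefficients of $\omega\mapsto h(a\cos\omega)$, so $|h_r|\le4$. Put
$p=h_0+\sum_{r=1}^K\phi_rh_r\mathsf T_r(\cdot/a)$. Then
\[
\int h\,d\hat F=\cL(p),\qquad \sup_{[-a,a]}|p-h|\le\frac{\pi a}{2K+2}.
\]

\paragraph{Identification error.}
Let $t(\omega)=p(a\cos\omega)$. Taylor's formula with step $1/K$ and Bernstein's
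inequality give
\[
\sup|t'|\le K\sup_\omega|t(\omega+1/K)-t(\omega)|+\frac{\sup|t''|}{2K}
\le a+\pi a+\tfrac12\sup|t'| .
\]
So $|p'|\le C_a$ on $[-1-\epsilon_a,1+\epsilon_a]$, where $\epsilon_a=(a-1)/2$ and
$C_a$ denotes a constant depending on $a$. For $|\theta|\le1$, the polynomial
$\{p(\theta+u)-p(\theta)\}/u$ is then bounded by $C_a$ on
$[-\epsilon_a,\epsilon_a]$. By the Bernstein--Walsh inequality,
\begin{equation}\label{eq:complex}
|p(\theta+u)-p(\theta)|\le C_a|u|e^{K|u|/\epsilon_a}\qquad(u\in\mathbb C).
\end{equation}

Let $\zeta_j=2e^{\ii\Phi_j}$, where the $\Phi_j$ are i.i.d.\ with density
$(1+\cos\omega)/(2\pi)$ on $[0,2\pi]$. Then $\E\zeta_j=1$ and $\E\zeta_j^r=0$ for
$r\ge2$. Hence $\E(\sum_j\tau_{ij}\zeta_j)^r=r!\,\Pi_r(\tau_{i\cdot};\N(i))$, and
Theorem~\ref{thm:id} yields
\[
\E\cL(p)=\frac1n\sum_i\E\,p(\ISE_i+D_i),\qquad
D_i=\sum_{j\in\N(i)}\tau_{ij}(\zeta_j-1).
\]
Hoeffding's inequality for the real and imaginary parts gives
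$\PP(\sqrt d\,|D_i|>x)\le4e^{-x^2/36}$. Since $K\le\sqrt d$, \eqref{eq:complex}
implies $|\E\cL(p)-\int p\,dF|\le C_a/\sqrt d$.

\paragraph{Sampling error.}
For $1\le r\le K$, each summand of $\cL(x^r)$ has second moment at most
$C^r\binom{d_i}{r}\le(Cd/K)^K$. It is independent of each of the other summands,
with at most $(\Lambda d+1)^2$ exceptions. Thus
$\Var\cL(x^r)\le Cd^2(Cd/K)^K/n$. The absolute coefficients of $\mathsf T_r$ sum to
at most $3^r$, so every nonconstant coefficient of $p$ is at most $4K3^K$ in
absolute value, uniformly in $h$. Altogether,
\begin{equation}\label{eq:lawupper}
\E\int_{-1}^1|\hat F-F|\le\frac{\pi a}{2K+2}+\frac{C_a}{\sqrt d}
+\frac d{\sqrt n}\Big(\frac{Cd}{K}\Big)^{K/2}.
\end{equation}

\paragraph{Choice of $K$.}
For \eqref{eq:lawrate}, take $a=2$ and
$K=\lfloor\min\{\sqrt d,\,c\log n/\log d\}\rfloor$. If $K=0$, the claimed rate is
bounded below and any bounded estimator suffices. Otherwise the last term of
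\eqref{eq:lawupper} is at most $n^{-1/4}$ for small $c$, which gives the rate.
Replacing $e$ by $\hat e$ changes $\cL(x^r)$ by at most
$(Cd)^rn^{-1}\sum_j|\hat e_j-e_j|$ for every realization of the data. This adds at
most $(Cd)^Kn^{-b}\le n^{-b/2}$ to the risk when $c$ is small in terms of $b$.

For \eqref{eq:lawconst}, put $K_*=\log n/\log(d/\log n)$. In this regime
$K_*\to\infty$ and $K_*=o(\sqrt d)$. Take $a=1+\varepsilon$ and
$K=\lfloor(1-\varepsilon)K_*\rfloor$. Then $\log(Cd/K)=(1+o(1))\log(d/\log n)$, so
the last term of \eqref{eq:lawupper} is $n^{-\varepsilon/2+o(1)}$. Hence
$\limsup K_*\cR\le\frac\pi2\frac{1+\varepsilon}{1-\varepsilon}$ for every
$\varepsilon\in(0,1)$.

\subsection{Lower bound}

Clipping an estimator to $[0,1]$ does not increase its loss, so we may assume that
the loss is at most $2$. All priors below have $\tau_i=0$.

\paragraph{The term $d^{-1/2}$.}
Let $\xi_{ij}$ be independent random signs. Compare the priors
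\[
Y_i(\bm t)=\frac1{2d_i}\sum_{j\in\N(i)}\xi_{ij}\qquad\text{and}\qquad
Y_i(\bm t)=\frac1{2d_i}\sum_{j\in\N(i)}\xi_{ij}(2t_j-1).
\]
They give the same data distribution. The effects are $0$ and
$d_i^{-1}\sum_j\xi_{ij}$. By the triangle inequality, the two Bayes risks sum to at
least $n^{-1}\sum_i\E|d_i^{-1}\sum_j\xi_{ij}|\ge c/\sqrt d$.

\paragraph{Two laws with matching moments.}
For $K\ge2$, let $m=\lceil\sqrt K\rceil+7$, $N=K+m+1$, and $\omega_l=\pi l/N$. Let
$\Phi(\omega)=\sum_{|r|\le m}(1-\frac{|r|}{m+1})e^{\ii r(\omega-\pi/2)}\ge0$ be the
Fej\'er kernel centered at $\pi/2$. For $b\in\{0,1\}$, define
\[
\nu_b=\frac1N\sum_{0\le l<2N,\ l\equiv b\ (\mathrm{mod}\ 2)}
\Phi(\omega_l)\,\delta_{\cos\omega_l}.
\]
An equally spaced $N$-point rule integrates trigonometric polynomials of degree
less than $N$ exactly. Thus $\nu_0$ and $\nu_1$ are probability measures on
$[-1,1]$ with the same first $K$ moments. Their mean is $0$ and their second moment
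is $1/(m+1)$. By the mean value theorem, a point $x=\cos\omega_l$ in one support is
at distance at least
$\frac\pi N(|\sin\omega_l|-\frac\pi N)\ge\frac\pi N(1-x^2-\frac\pi N)$ from the
other support. Their Wasserstein distance therefore satisfies
\[
\mathsf W(\nu_0,\nu_1)\ge\frac\pi N\Big(1-\frac1{m+1}-\frac\pi N\Big).
\]
The right side is at least $c/K$, and equals $(\pi-o(1))/K$ as $K\to\infty$.

\paragraph{Indistinguishability.}
Suppose that $d\ge18\log n$. Under prior $b$, draw $\vartheta_i\sim\nu_b$ and
$\epsilon_i\sim N(0,1)$ independently, and set
\[
Y_i(\bm t)=\sigma\epsilon_i+\frac{\vartheta_i}{d_i}\sum_{j\in\N(i)}(t_j-e_j),
\qquad\sigma^2=\frac1{6\log n}.
\]
Assumption 3 holds with probability at least $1-2n^{-2}$, and
$\ISE_i=\vartheta_i$. Given $\bm T$, the variables
$Y_i/\sigma=\epsilon_i+\vartheta_ix_i$ are independent, where
$x_i=(\sigma d_i)^{-1}\sum_{j\in\N(i)}(T_j-e_j)$. This $x_i$ is sub-Gaussian with
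variance proxy $s^2=3\log n/(2d)\le1/12$, so $\E e^{x_i^2/(4s^2)}\le\sqrt2$.

Let $p_b$ be the density of $\epsilon_i+\vartheta_ix$ under prior $b$, and let
$\varphi$ be the standard normal density. Since $\nu_0$ is centered, Jensen's
inequality gives $p_0\ge e^{-x^2/2}\varphi$. Expanding $p_b/\varphi$ in Hermite
polynomials, as in \citep{wuyang}, gives
\[
\int\frac{(p_0-p_1)^2}{p_0}\le e^{x^2/2}\sum_{r>K}\frac{4x^{2r}}{r!}
\le\frac{4e^{3x^2/2}x^{2K+2}}{(K+1)!}\le4(8s^2)^{K+1}e^{x^2/(4s^2)} .
\]
The left side bounds the squared Hellinger distance, which is subadditive over
independent coordinates. Averaging over $\bm T$, the squared Hellinger distance
between the two data distributions is at most $6n(12\log n/d)^{K+1}$. For fixed
$\varepsilon>0$, it is at most $6n^{-\varepsilon}$ when
\[
K=\Big\lceil\frac{(1+\varepsilon)\log n}{\log\{d/(12\log n)\}}\Big\rceil\ge2 .
\]
Under prior $b$, the expected Wasserstein distance between $F$ and $\nu_b$ is at
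most $n^{-1/2}$. The triangle inequality now gives
\[
\cR\ge\tfrac12(1-\sqrt6\,n^{-\varepsilon/2})\,\mathsf W(\nu_0,\nu_1)-Cn^{-1/2}.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ proves the lower bound in
\eqref{eq:lawconst}.

For \eqref{eq:lawrate}, the bound $c/\sqrt d$ suffices if $n$ is bounded or if
$\log d/\log n\le27/\sqrt d$. Otherwise $12\log n/d\le\frac23d^{-1/4}$. Then
$d\ge18\log n$, and taking $\varepsilon=1$ gives $K\le C\log n/\log d$. Thus
$\cR\ge c\log d/\log n$. \qed

\section{Proof of the Optimal Interval Length (Theorem~\ref{thm:ci})}

\subsection{Validity}

We have $\|g_{iJ}\|_4\le2d^{-|J|}$. Summing over the supersets of $J$ gives
$\|\sup|\partial_Jg_i|\|_4\le Cd^{-|J|}$. Since
$w_i=(1-T_i)\{g_i(\bm T)^2-\hat v_i\}$, \eqref{eq:leibniz} implies
\begin{equation}\label{eq:wbounds}
b_{iJ}\le Cd^{-|J|}\quad(J\subseteq\N(i),\ |J|\le2q),\qquad b_{i\{i\}}\le C .
\end{equation}

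\paragraph{Step 1: estimating the coefficients.}
Fix $1\le r\le2q$, and let $N_I=\#\{i:I\subseteq S_i\}$. For $s\ge1$,
\begin{equation}\label{eq:count}
\max_{|I|=s}N_I\le\Lambda d,\qquad \sum_{|I|=s}N_I\le n(\Lambda k)^s .
\end{equation}
Apply Lemma~\ref{lem:dev} with $z_j=h_j^\pm\psi_j$. By \eqref{eq:wbounds}, the first
sum in $Z$ is at most $Cnk^r$. For $1\le s<r$, the sets of size $s$ contribute at
most
\[
C(k/d)^{2(r-s)}\sum_{|I|=s}N_I^2\le Cnk^{s+2}/d\le Cnk^r .
\]
Thus $Z\le Cnk^r$. Put $c_r^\pm=\E_T\hat c_r^\pm$. With probability $1-\delta/2$,
\begin{equation}\label{eq:cr}
|c_r^\pm|\le C\hat b_r/\delta\qquad\text{for both signs and all }1\le r\le2q .
\end{equation}

\paragraph{Step 2: extrapolation.}
Fix a sign and drop it from the notation. Let $x_i(u)$ have coordinates
$e_j+uh_j$ for $j\in S_i$ and $e_j$ otherwise. Then $p_i(u)=g_i(x_i(u))$ is a
polynomial of degree at most $q$. Let $G_i$ be the multilinear extension of the
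restriction of $g_i^2$ to the cube. It has degree at most $2q$. Taylor's formula
and \eqref{eq:basic} give
\begin{equation}\label{eq:extrap}
\frac1n\sum_i(1-e_i)G_i(x_i(u))=\sum_{r=0}^{2q}c_ru^r,
\qquad c_0:=\frac1n\sum_i(1-e_i)\E_Tg_i^2 .
\end{equation}
Here we used that $T_i$ is independent of the treatments in $\N(i)$, and that
$\psi_J$ is centered for nonempty $J$. Also, $\E c_0\le C$.

For $x\in[0,1]^n$, the difference $G_i(x)-g_i(x)^2$ is the variance of $g_i$ under
independent Bernoulli$(x_j)$ treatments. By Parseval's identity,
\begin{equation}\label{eq:parseval}
G_i(x)-g_i(x)^2=\sum_{\emptyset\ne I\subseteq\N(i)}
\Big\{\prod_{j\in I}x_j(1-x_j)\Big\}\{\partial_Ig_i(x)\}^2 .
\end{equation}
Both sides are polynomials, so \eqref{eq:parseval} holds for all real $x$.

For a given $i$, let $y_j=d/k$ on $S_i$ and $y_j=1$ on $\N(i)\setminus S_i$.
Suppose that $U\ge d/k$ and $0\le u\le U$. At $x=x_i(u)$, both $|x_j|$ and
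$|1-x_j|$ are at most $2(Uk/d)y_j$. Hence
\begin{equation}\label{eq:gap}
|G_i(x_i(u))-p_i(u)^2|\le(2Uk/d)^{2q}B_i,\qquad
B_i:=\sum_{I\ne\emptyset}\Big(\sum_{J\supseteq I}|g_{iJ}|\,y_J\Big)^2 .
\end{equation}
The variable $B_i$ does not depend on $U$. We have $\sum_jy_j/d\le2\Lambda$ and
$\sum_j(y_j/d)^2\le2\Lambda/k$. Minkowski's inequality therefore gives
\[
\E B_i\le4e^{4\Lambda}\sum_{I\ne\emptyset}\prod_{j\in I}(y_j/d)^2
\le4e^{4\Lambda}(e^{2\Lambda/k}-1)\le C/k .
\]

\paragraph{Step 3: interpolation.}
Norms on polynomials of degree at most $q$ are equivalent. Applied to
$u\mapsto p_i(Uu)$ on $[0,1]$, this gives
\[
|p_i(1)-p_i(0)|^2\le CU^{-2}\sum_{a=0}^qp_i(aU/q)^2\qquad(U\ge1).
\]
Moreover, $\theta_i-f_i=\{p_i^+(1)-p_i^+(0)\}-\{p_i^-(1)-p_i^-(0)\}$. Combining
these facts with \eqref{eq:extrap}, \eqref{eq:gap}, and $1-e_i\ge\eta$, we obtain,
for all $U\ge d/k$ simultaneously,
\[
\frac1n\sum_i(f_i-\theta_i)^2\le\frac C{U^2}\Big\{c_0
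+(Uk/d)^{2q}\frac1n\sum_iB_i+\sum_{r=1}^{2q}(|c_r^+|+|c_r^-|)U^r\Big\}.
\]
Also, $\|f_i-\theta_i\|_2\le\sum_{J\cap S_i\ne\emptyset}\|g_{iJ}\|_2\le Ck/d$. By
Markov's inequality, with probability $1-\delta/2$,
\[
c_0\le\frac C\delta,\qquad\frac1n\sum_iB_i\le\frac C{k\delta},\qquad
\frac1n\sum_i(f_i-\theta_i)^2\le\frac{Ck^2}{d^2\delta}.
\]
Together with \eqref{eq:cr}, this proves the inequality in (a). Take
$\delta=\alpha/2$. On the event in (a), the stated intervals miss at most a
fraction $\alpha/2$ of the targets, so they are honest.

\subsection{Length}

Under the error bound, $\|\sup|\partial_Ig_i|\|_4\le C\Delta d^{-|I|}$ for nonempty
$I$, and $\partial_Ig_i=0$ for $|I|>q$. For $|J|=r\in\{1,\dots,2q\}$,
\eqref{eq:leibniz} gives
\[
\E\sup|\partial_J(g_i^2)|\le Cd^{-r}(\Delta\bm1\{r\le q\}+\Delta^2)
\le Cd^{-r}\Delta^{r/q}.
\]
Thus $\E|c_r^\pm|\le C(k/d)^r\Delta^{r/q}$.

By \eqref{eq:count}, we always have
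$\E\Omega_r^2\le C\sum_{|I|=r}N_I^2\le Cdnk^r$. If the $g_i$ are independent, so
are the variables $\E_Tw_i$. In that case,
\[
\E\Omega_r^2=\sum_{|I|=r}\big\{(\E W_I)^2+\Var(\E_TW_I)+\E\Var_TW_I\big\}
\le Cnk^r(dr_v^2+1).
\]
The first term is bounded by Cauchy--Schwarz and \eqref{eq:count}, the second by
independence, and the third by Lemma~\ref{lem:dev}.

Let $n_*$ be $n/d$ in the general case and $n/(1+dr_v^2)$ in the independent case.
Then $c\le n_*\le n$, and Lemma~\ref{lem:dev} yields
\[
\E\hat b_r\le C\{(k/d)^r\Delta^{r/q}+k^{r/2}n_*^{-1/2}\}\le Cs^r,
\qquad s:=\frac kd\big(\Delta^{1/q}+k^{-1/(2q)}\big)+\sqrt k\,n_*^{-1/(4q)} .
\]
If $s\le k/d$, take $U=1/s$ in \eqref{eq:rho} to get $\E\hat\rho^2\le Cs^2$.
Otherwise use $\hat\rho\le k/d$. This proves (b).

\subsection{Optimality}\label{app:lower}

\begin{lemma}\label{lem:anti}
Suppose that the intervals $I_i$ have average coverage at least $1-\alpha$ under
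$\PP'$. Suppose also that, under $\PP'$, each target is conditionally normal with
standard deviation at least $s$, given the data and possibly further variables. If
the data distributions under $\PP$ and $\PP'$ are within $(1-\alpha)/2$ in total
variation, then $n^{-1}\sum_i\E_{\PP}|I_i|\ge(1-\alpha)s/2$.
\end{lemma}

\begin{proof}
The conditional coverage of $I_i$ under $\PP'$ is at most $\min\{1,|I_i|/s\}$. The
average of these quantities is a $[0,1]$-valued statistic with mean at least
$1-\alpha$ under $\PP'$. Its mean under $\PP$ is therefore at least $(1-\alpha)/2$.
\end{proof}

Define the Butterworth polynomial
\[
P(y)=\prod_{a=1}^q\big(1-ye^{-\ii\pi(2a-1)/(2q)}\big).
\]
For real $y$, it satisfies $|P(y)|^2=1+y^{2q}$. Also, $P(0)=1$ and
$\im P'(0)=1/\sin(\pi/(2q))\ge1$.

Let $\xi$ have independent standard normal real and imaginary parts. Then
$\re\{\xi P(y)\}\sim N(0,1+y^{2q})$. Given this variable,
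$\re\{\xi(P(y_1)-P(y_0))\}$ is normal with standard deviation
\begin{equation}\label{eq:condsd}
\frac{|\im\{(P(y_1)-P(y_0))\overline{P(y)}\}|}{|P(y)|}\ge\frac{|y_1-y_0|}2,
\end{equation}
provided that $|y|,|y_0|,|y_1|\le c_1$ for a small constant $c_1\le1$.

Each law below has $Y_i(\bm t)=\hat Y_i(\bm t)+g_i(\bm t)$ for both values of $t_i$,
with independent centered Gaussian $g_i$ and independent copies $\xi_i$ of $\xi$. It
belongs to $\cP_q$ if $g_i$ has degree at most $q$ and
$\|g_{iJ}\|_4\le d_i^{-|J|}/2$. The intercept always has variance at most
$2\sigma^2$, so its $L^4$ norm is at most $3^{1/4}\sqrt2\,\sigma<1/2$. For the other
coefficients, we use that an $r$th difference is bounded by the product of the steps
times the supremum of the $r$th derivative.

\paragraph{Sampling error.}
Let $u_i=|S_i|^{-1}\sum_{j\in S_i}(t_j-e_j)$. For $0<s\le c_1k/d$, define $\PP'_s$ by
\[
g_i(\bm t)=\sigma\re\{\xi_iP(su_i)\}.
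\]
For nonempty $J$, $\|g_{iJ}\|_4\le C(s/k)^{|J|}\le Cc_1d^{-|J|}$. Thus
$\PP_s'\in\cP_q$ for small $c_1$. Switching on $S_i$ increases $u_i$ by one. By
\eqref{eq:condsd}, $\theta_i$ has conditional standard deviation at least
$\sigma s/2$ given the data.

Given $\bm T$, the residuals are independent $N(0,\sigma^2\{1+(su_i)^{2q}\})$. The
Kullback--Leibler divergence of $N(0,1+y)$ from $N(0,1)$ is at most $y^2/4$ for
$y\ge0$. So the divergence of the data distribution from that under $\PP_0$ is at
most
\[
\frac14\sum_i\E(su_i)^{4q}\le Cns^{4q}k^{-2q}.
\]
Take $s=c\min\{k/d,\sqrt k\,n^{-1/(4q)}\}$ with $c$ small. Pinsker's inequality and
Lemma~\ref{lem:anti} give a lower bound of this order at $\PP_0$.

\paragraph{Identification error.}
We now cancel the term $y^{2q}$ exactly, using edge-level heterogeneity that does
not contribute to $\theta_i$. For a given $i$, let $k_i=|S_i|$, $x_j=2t_j-1$, and
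$\bar x=k_i^{-1}\sum_{j\in S_i}x_j$. Put $s_i=c_1(k/d)k_i^{-1/(2q)}$. With further
independent standard normals $\xi_{iaj}$, define
\[
D_{ia}=\frac1{k_i}\sum_{j\in S_i}\xi_{iaj}(x_j-\bar x),\qquad
g_i(\bm t)=\frac{\sigma}{\sqrt{1+s_i^{2q}}}\Big[\re\{\xi_iP(s_i\bar x)\}
+\Big(\frac{c_1k}d\Big)^q\,\sum_{a=0}^{q-1}\bar x^aD_{ia}\Big].
\]
On the cube, $\Var D_{ia}=(1-\bar x^2)/k_i$. The bracket therefore has variance
\[
1+s_i^{2q}\bar x^{2q}+s_i^{2q}(1-\bar x^2)\sum_{a=0}^{q-1}\bar x^{2a}=1+s_i^{2q}.
\]
Thus $g_i(\bm t)\sim N(0,\sigma^2)$ for every assignment, and the data have exactly
the same distribution as under $\PP_0$.

Each $D_{ia}$ is affine in $\bm t$, with slopes of $L^4$ norm at most $C/k$. It
vanishes when $S_i$ is entirely treated or entirely untreated. By the product rule,
the coefficient of $t_J$ in $\bar x^aD_{ia}$ has $L^4$ norm at most $Ck^{-|J|}$, and
is zero for $|J|>q$. Since $(k/d)^qk^{-|J|}\le d^{-|J|}$ for $|J|\le q$, this law is
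in $\cP_q$ for small $c_1$. Moreover,
\[
\theta_i-f_i=\sigma(1+s_i^{2q})^{-1/2}\re\{\xi_i(P(s_i)-P(-s_i))\}.
\]
Given the data and all the $\xi_{iaj}$, this has standard deviation at least
$\sigma s_i/2$ by \eqref{eq:condsd}. Lemma~\ref{lem:anti} gives the lower bound
$c(k/d)k^{-1/(2q)}$ at $\PP_0$. The larger of the two bounds obtained so far is at
least $c\,\ell(0,n)$.

\paragraph{Model error.}
For $0<\Delta\le1$, take $s=c_1(k/d)\Delta^{1/q}$. Define $\PP_\Delta$ by
$g_i(\bm t)=\sigma\{\epsilon_i+\epsilon_i'(su_i)^q\}$, with independent standard
normals $\epsilon_i,\epsilon_i'$. For $1\le|J|\le q$ and small $c_1$,
\[
\|g_{iJ}\|_4\le Cs^qk^{-|J|}\le\Delta d_i^{-|J|}/2 .
\]
So $\PP_\Delta\in\cP_q$, and the model has error at most $\Delta$. The data have the
same distribution under $\PP_\Delta$ as under $\PP_s'$. Lemma~\ref{lem:anti} gives
the lower bound $c(k/d)\Delta^{1/q}$ at $\PP_\Delta$. Since
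$\ell(\Delta,n)\le\ell(0,n)+(k/d)\Delta^{1/q}$, one of $\PP_0$ and $\PP_\Delta$
proves the last claim in (c). \qed

\subsection{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

In each case we give residuals $Y_i(\bm t)-\hat Y_i(\bm t)$ that are i.i.d.\
$N(0,\sigma^2)$ for every fixed $\bm t$, and apply Lemma~\ref{lem:anti}. Let
$u_i=d_i^{-1}\sum_{j\in\N(i)}(t_j-e_j)$.

(i) Let $\beta=\sigma/(2\Lambda d)$, so that $\beta\lambda\le\sigma/2$. Take the
residual $\beta\sum_{j\in\N(i)}\epsilon_j(2t_j-1)+\epsilon_i'$, where
$\epsilon\sim N(0,I)$ and $\epsilon'\sim N(0,\sigma^2I-\beta^2\bm A^2)$ are
independent. This law is in $\cP_1$. Given the data, $\epsilon$ is normal with
covariance at least $(1-\beta^2\lambda^2/\sigma^2)I\succeq\frac34I$. The total
influence of $j$ differs from its fitted value by $2\beta d_j\epsilon_j$, and
$2\beta d_j\ge\sigma/\Lambda$.

(ii) Take the residual $\sigma\epsilon_{i,t_i}$, with all
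$\epsilon_{i,0},\epsilon_{i,1}$ independent standard normals. Each direct effect has
conditional standard deviation $\sigma$.

(iii) Take the residual $\sigma\re(\xi_ie^{\ii u_i})$. Its coefficients have $L^4$
norm at most $3^{1/4}\sigma d_i^{-|J|}$. The formula in \eqref{eq:condsd}, with
$e^{\ii y}$ in place of $P(y)$, shows that $\ISE_i$ has conditional standard
deviation at least $\sigma\cos1$.

(iv) Take the additive residual $\sigma\epsilon_i'u_i/2$ and the extra noise
$\sigma(1-u_i^2/4)^{1/2}\epsilon_i$, with independent standard normals
$\epsilon_i,\epsilon_i'$. Then $\ISE_i$ has conditional standard deviation at least
$\sqrt3\,\sigma/4$. \qed

\end{document}
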